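\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathbb{D}}

\begin{document}

\title[An elementary proof for spectral bootstrap bands]{An elementary proof of the validity of spectral bootstrap confidence bands for L\'evy-driven moving averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the Gaussian approximation and bootstrap theorems of Belomestny, Ivanova and Orlova for the spectral estimator of a L\'evy density. The proof rests on moment bounds, integration by parts and a Brownian bridge. It uses no entropy bounds and quotes no Gaussian or bootstrap approximation theorem. The moment, smoothness and bandwidth conditions are unchanged, and the coupling obtained is stronger. A non-degeneracy condition, used in the original proof but missing from its hypotheses, is made explicit and shown to be indispensable.
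\end{abstract}

\maketitle

\section{Introduction}

A L\'evy-driven moving average is a process
\[
Z_t=\int_{\R}\mathcal K(t-s)\,dL_s
\]
obtained by filtering a two-sided L\'evy process $L$ through a deterministic kernel $\mathcal K$. Estimation of the L\'evy density $\nu$ of $L$ was studied in \cite{BPW} and, for $\mathcal K(x)=(1-\alpha|x|)_+^{1/\alpha}$, in \cite{BOP}. For this kernel Belomestny, Ivanova and Orlova \cite{BIO} introduced a limiting high-frequency model and a multiplier bootstrap confidence band for $x^2\nu(x)$. Their main results are a Gaussian approximation of the maximal deviation of the estimator and the asymptotic validity of the band.

The only proof of these results known to us is the one in \cite{BIO}, which follows Kato and Kurisu \cite{KK}. It estimates four kernels separately, bounds the densities of weighted increment laws and controls the empirical characteristic function uniformly. It then applies maximal inequalities and the Gaussian and bootstrap coupling theorems of Chernozhukov, Chetverikov and Kato \cite{CCK16}. General strong approximations \cite{Rio,CY} are another possible tool, but they are deep results too.

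The present proof needs none of this machinery. It rests on three observations.
\begin{enumerate}[label=(\arabic*)]
\item All laws whose moments are of the order of the sampling step have the same influence function, up to a negligible term. This one deterministic lemma handles both the linearisation of the estimator and the plug-in error of the bootstrap.
\item After integration by parts, it suffices to couple the empirical process with a Brownian bridge \emph{in mean square at each fixed point}. Such a coupling follows from orthogonality, and its error matches the bandwidth condition of \cite{BIO} exactly.
\item The bootstrap process and its target can be built from one bridge, run with the empirical and with the true distribution function. A binomial fourth moment compares the two, and consistency of the variance estimator follows from the same bound.
\end{enumerate}

Several ingredients are borrowed. Keeping only the highest derivative of the empirical characteristic function is the approach of \cite{KK}. Integration by parts against a coupled bridge goes back to Bickel and Rosenblatt \cite{BR}, whose method was applied to L\'evy densities in \cite{FL}. Time changes of a bridge are classical in bootstrap theory \cite{BF}. The dyadic construction is that of Koml\'os, Major and Tusn\'ady \cite{KMT}, in the form presented in \cite{Kr}, without its exponential estimates. The binomial inequality that we feed into it is due to Chatterjee \cite{Ch}, and the bound on the density of a Gaussian maximum follows \cite{CCK15}. What we need from these sources is proved below.

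Section~\ref{sec:setup} recalls the model and the estimator. Section~\ref{sec:main} describes the band, states the theorems and compares the statements with those in \cite{BIO}. Section~\ref{sec:proofs} contains the proofs.

\section{Set-up}\label{sec:setup}

Let $L$ have triplet $(\gamma,\sigma,\nu)$ and characteristic exponent $\psi$, where $\nu$ is a density with $\int x^6\nu(x)\,dx<\infty$. Write $\varphi_f(u)=\int e^{\ii ux}f(x)\,dx$. The target of estimation is $\rho(x)=x^2\nu(x)$, which satisfies $\psi''=-\sigma^2-\varphi_\rho$. Fix $\alpha\in(0,1)$ and put
\begin{equation}\label{Psi}
a=\frac{2-\alpha}{2},\quad b=\frac{1-\alpha}{2},\quad \beta=\frac{\alpha}{1-\alpha},\qquad
\Psi(u)=\frac1b\int_0^1\psi(ut)\,t^{\beta-1}\,dt .
\end{equation}
Integration by parts gives $\psi=\frac\alpha2\Psi+bu\Psi'$. Hence
\[
\psi''=\A\Psi,\qquad\text{where}\quad \A v(u):=av''(u)+buv'''(u).
\]
In the notation of \cite{BIO}, $\Psi=\mathcal L_\alpha\psi$ and $\A v=(\mathcal L_\alpha^{-1}v)''$.

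As in \cite{BIO}, the data are the increments $Y_j=X_{j\Delta}-X_{(j-1)\Delta}$, $j=1,\dots,n$, of the L\'evy process $X$ with exponent $\Psi$, where $\Delta=\Delta_n$. Let $P$ be their common law and $P_n$ their empirical law, with distribution functions $F$ and $F_n$. The characteristic function of a law $\mu$ is denoted by $\Phi_\mu$, so that $\Phi_P=e^{\Delta\Psi}$.

Let $p\ge0$ be an integer. Let $W$ be a real, continuous, integrable kernel such that $\varphi_W$ is supported in $[-1,1]$ and
\[
\int W(x)\,dx=1,\qquad \int|x|^{p+1}|W(x)|\,dx<\infty,\qquad \int x^lW(x)\,dx=0\quad(1\le l\le p).
\]
Then $\varphi_W\in C^1$. By Plancherel's theorem $(1+|x|)W^{(j)}\in L^2$, and so $W^{(j)}\in L^1\cap L^2$ for every $j$. For a bandwidth $h=h_n\to0$ put $W_h=h^{-1}W(\cdot/h)$. Given an estimator $\widehat\sigma^2$ of $\sigma^2$, the spectral estimator of $\rho$ is
\begin{equation}\label{est}
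\widehat\rho_n(x)=-\frac1{2\pi}\int e^{-\ii ux}\bigl[\A\widehat\Psi(u)+\widehat\sigma^2\bigr]\varphi_W(uh)\,du,
\qquad \widehat\Psi=\Delta^{-1}\log\Phi_{P_n}.
\end{equation}
Throughout, $I\subset\R\setminus\{0\}$ is compact and $\|f\|_I=\sup_I|f|$. The symbol $\lesssim$ denotes an inequality that holds for large $n$ up to a constant independent of $n$.

\section{Main results}\label{sec:main}

\subsection{Construction of confidence bands}
Let $\mu$ be a law with six moments such that $\Phi_\mu$ has no zero on $[-1/h,1/h]$, and put $\eta=1/\Phi_\mu$. Leibniz' rule gives $\A(\eta v)=\sum_{m=0}^3Q^\mu_mv^{(m)}$ with
\begin{equation}\label{Q}
Q_0^\mu=a\eta''+bu\eta''',\quad Q_1^\mu=2a\eta'+3bu\eta'',\quad Q_2^\mu=a\eta+3bu\eta',\quad Q_3^\mu=bu\eta .
\end{equation}
The influence function at $\mu$ is
\[
f^\mu_x(y)=\sum_{m=0}^3(\ii y)^mK^\mu_m(x-y),\qquad
K^\mu_m(z)=-\frac1{2\pi}\int e^{-\ii uz}Q^\mu_m(u)\varphi_W(uh)\,du .
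\]
It is real, because $Q^\mu_m(-u)=(-1)^m\overline{Q^\mu_m(u)}$. Write $f_x=f_x^P$ and $s^2(x)=\mathsf{Var}\,f_x(Y_1)$, and define
\[
T_n(x)=\frac{\G_nf_x}{s(x)},\qquad \G_nf:=\sqrt n\int f\,d(P_n-P).
\]

\subsection*{Gaussian multiplier bootstrap}
Let $\widehat f_x=f_x^{P_n}$, and let $\widehat s_n^{\,2}(x)$ be the variance of $\widehat f_x$ under $P_n$. With independent standard normal variables $\omega_1,\dots,\omega_n$, independent of the data, put
\[
\widehat T_n^{MB}(x)=\frac1{\widehat s_n(x)\sqrt n}\sum_{j=1}^n\omega_j\Bigl(\widehat f_x(Y_j)-\int\widehat f_x\,dP_n\Bigr).
\]
For $\tau\in(0,1)$ let $\widehat c_n$ be the $(1-\tau)$-quantile of $\|\widehat T_n^{MB}\|_I$ given the data. The confidence band is
\[
\widehat{\mathcal C}^{MB}_{1-\tau}(x)=\Bigl[\widehat\rho_n(x)-\frac{\widehat s_n(x)\widehat c_n}{\sqrt n\Delta},\ \widehat\rho_n(x)+\frac{\widehat s_n(x)\widehat c_n}{\sqrt n\Delta}\Bigr],\qquad x\in I.
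\]
The proofs show that these objects are well defined with probability tending to one. On the remaining event they may be defined arbitrarily.

\subsection{Validity of bootstrap confidence bands}
\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\int x^6\nu(x)\,dx<\infty$.
\item For some $r\in(p,p+1]$, the derivative $\rho^{(p)}$ exists and is $(r-p)$-H\"older continuous on $\R$.
\item $\Delta\lesssim h^3$, \ $h^{r+1}\sqrt{n\Delta}=o(\log h^{-1})$ and $\log n=o(n\Delta h^3)$.
\item $|\widehat\sigma^2-\sigma^2|\,\|W_h\|_I=o_{\Pp}\bigl((n\Delta)^{-1/2}h^{-1}\log h^{-1}\bigr)$.
\item $\int_{\{z:\,z/x>1\}}\nu(z)\,dz>0$ for every $x\in I$.
\end{enumerate}
\end{assumption}

\noindent\textbf{Discussion.}
Conditions (i)--(iv) are Assumption~1 of \cite{BIO}, with the moment condition in its weakest form. Condition (v) says that the L\'evy density of $X$ is positive on $I$; see \eqref{lambda}. It is not listed among the hypotheses of \cite{BIO}, but the proof of Lemma~11 there invokes this positivity. We show below that it cannot be dropped.

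\begin{thm}[Gaussian approximation]\label{thm1}
Let Assumption~\ref{ass} hold. For large $n$ there is, on an extension of the probability space, a tight centred Gaussian element $T_n^G$ of $\ell^\infty(I)$ with covariance function
$\mathsf{Cov}(f_x(Y_1),f_{x'}(Y_1))/(s(x)s(x'))$ such that
\begin{equation}\label{strong}
\E\|T_n-T_n^G\|_I^2\lesssim h .
\end{equation}
In particular $\bigl|\|T_n\|_I-\|T_n^G\|_I\bigr|=o_{\Pp}(h^{1/2}\log h^{-1})$. Furthermore,
\begin{equation}\label{kolm}
\sup_{z\in\R}\Bigl|\Pp\Bigl\{\Bigl\|\frac{\sqrt n\Delta(\widehat\rho_n-\rho)}{s}\Bigr\|_I\le z\Bigr\}-\Pp\bigl\{\|T_n^G\|_I\le z\bigr\}\Bigr|\to0 .
\end{equation}
\end{thm}

\begin{thm}[Validity of the band]\label{thm2}
Let Assumption~\ref{ass} hold. Then
\[
\Pp\bigl\{\rho(x)\in\widehat{\mathcal C}^{MB}_{1-\tau}(x)\ \text{for all }x\in I\bigr\}\to1-\tau .
\]
The maximal width of the band is $O_{\Pp}\bigl((n\Delta h^3)^{-1/2}\sqrt{\log h^{-1}}\bigr)$, and hence also $O_{\Pp}\bigl((n\Delta h^3)^{-1/2}\sqrt{\log n}\bigr)$.
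\end{thm}

\subsection*{Discussion of the statements}
These are Theorems~1 and~2 of \cite{BIO}, with a coupling of the whole processes in place of a coupling of their suprema. In three places the formulas of \cite{BIO} conflict with one another, and we follow the version used in its proofs.
\begin{enumerate}[label=(\alph*)]
\item The process $T_n^G$ has the covariance of $T_n$. The expanded formula printed in \cite[Theorem~1]{BIO} has sign slips; for example, the term $y^2K_2$ enters $f_x$ with a minus sign.
\item The estimated kernels are computed from $\Phi_{P_n}$, and $\widehat s_n^{\,2}$ is the empirical variance, as in \cite[Lemma~13]{BIO}. The weighted function $n^{-1}\sum_j\omega_je^{\ii uY_j}$ mentioned in \cite[Section~3.1]{BIO} is centred and does not estimate $\Phi_P$.
\item The process $T_n$ is the linear term. In \cite{BIO} the linearisation is written as an identity; here its remainder is bounded in \eqref{lin}.
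\end{enumerate}

To see that (v) cannot be dropped, take $\nu=0$, $\gamma=0$, $\sigma=1$ and $I=\{1\}$. Choose $\Delta,h$ satisfying (iii) with $W(1/h)\ne0$, which is possible since $W$ is analytic. Now $Y_1$ is centred normal with variance of order $\Delta$, so the bounds \eqref{Qbound} below, which do not use (v), give $s(1)\lesssim\Delta h^{-2}$. Both $\widehat\sigma^2=1$ and $\widehat\sigma^2=1+(n\Delta h^2)^{-1/2}/|W_h(1)|$ satisfy (iv). The two resulting values of $\sqrt n\Delta\widehat\rho_n(1)/s(1)$, if defined at all, differ by $\sqrt\Delta/(hs(1))\gtrsim h/\sqrt\Delta\to\infty$. As $T_n^G(1)$ is standard normal, \eqref{kolm} fails for at least one of them.

\section{Proofs}\label{sec:proofs}

Put $\kappa=\Delta^{1/2}h^{-3/2}$ and $\ell=\log h^{-1}$. By (iii), $n\Delta\ge1$ and $\ell\le\log n$ for large $n$. Let $\M$ be the convex set of laws $\mu$ with
\[
\Bigl|\int y\,\mu(dy)\Bigr|+\int(y^2+y^6)\,\mu(dy)\le M\Delta .
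\]
The first six cumulants of $P$ are constant multiples of $\Delta$, so $P\in\M$ if the constant $M$ is large. Also $\E|\int y\,dP_n|\lesssim\Delta+\sqrt{\Delta/n}\lesssim\Delta$. Markov's inequality therefore gives $\Pp\{P_n\notin\M\}\le C/M$ with $C$ independent of $M$. Thus it suffices to prove bounds in probability on the event $\{P_n\in\M\}$ for each fixed large $M$, and we let constants depend on $M$.

For a Brownian bridge $B$ and a law $\mu$ with distribution function $F_\mu$, define the Wiener integral
\[
\B_\mu f=\int_0^1f(F_\mu^{-1}(t))\,dB(t),\qquad f\in L^2(\mu).
\]
This is a centred Gaussian process with covariance $\mathsf{Cov}_\mu(f,g)$, and $\B_\mu1_{(-\infty,y]}=B(F_\mu(y))$. Call a linear map $\mathbb L$ from $L^2(\mu)$ to random variables a \emph{$\mu$-contraction} if $\E|\mathbb Lf|^2\le\int|f|^2d\mu$. Then $\B_\mu$ is a $\mu$-contraction, while $\G_n$ and $f\mapsto f(Y_1)$ are $P$-contractions. Being bounded operators, contractions commute with $L^2(\mu)$-valued integrals. Processes indexed by $x$ are always taken in the continuous versions that these integrals provide.

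The first lemma replaces every influence function by one explicit function. Let
\[
K=-bW_h',\qquad w(y)=\frac{y^3}{1+y^4},\qquad g_x(y)=(1+x^4)\,w(y)K(x-y).
\]

\begin{lem}\label{red}
For large $n$, uniformly in $\mu\in\M$ and $|u|\le1/h$, we have $|\Phi_\mu(u)-1|\le1/2$ and
\begin{equation}\label{Qbound}
|Q_0^\mu|+|Q_1^\mu|\lesssim\Delta/h\lesssim\sqrt\Delta,\qquad |Q_2^\mu|+|Q_3^\mu-bu|\lesssim1 .
\end{equation}
If $d_x(y)$ is either $f^\mu_x(y)-y^3K(x-y)$ or $f_x^\mu(y)-g_x(y)$, then every $\mu$-contraction $\mathbb L$ satisfies
\begin{equation}\label{rem}
\E\sup_{x\in I}|\mathbb Ld_x|^2\lesssim\Delta h^{-2}=h\kappa^2 .
\end{equation}
\end{lem}

\begin{proof}
The moment bounds give $|\Phi_\mu''|+|\Phi_\mu'''|+|\Phi_\mu'(0)|\lesssim\Delta$. Integrating, we get $|\Phi_\mu'|\lesssim\Delta/h$ and $|\Phi_\mu-1|\lesssim\Delta/h^2\lesssim h$. Hence $|\eta-1|\lesssim h$, $|\eta'|\lesssim\Delta/h$ and $|\eta''|+|\eta'''|\lesssim\Delta$, and \eqref{Qbound} follows from \eqref{Q}.

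Next,
\[
K(z)=\frac{\ii b}{2\pi}\int e^{-\ii uz}u\varphi_W(uh)\,du,\qquad
zK(z)=\frac{b}{2\pi}\int e^{-\ii uz}\bigl(u\varphi_W(uh)\bigr)'\,du,
\]
and the last derivative is bounded uniformly in $h$. The first formula shows that subtracting $y^3K(x-y)$ from $f_x^\mu(y)$ replaces $Q_3^\mu$ by $Q_3^\mu-bu$. The second applies to
\[
y^3K(x-y)-g_x(y)=-(x-y)K(x-y)\sum_{l=0}^3x^ly^{3-l}w(y),
\]
where $|y^{3-l}w(y)|\le|y|^3$. In both cases, therefore,
\[
d_x(y)=\sum_{l=0}^3x^l\int_{-1/h}^{1/h}e^{-\ii ux}R_l(u,y)\,du,\qquad |R_l(u,y)|\lesssim\sqrt\Delta+|y|+|y|^3 .
\]
It follows that $\sup_{x\in I}|\mathbb Ld_x|\lesssim\sum_l\int_{-1/h}^{1/h}|\mathbb LR_l(u,\cdot)|\,du$. Since $\|R_l(u,\cdot)\|_{L^2(\mu)}\lesssim\sqrt\Delta$, Minkowski's inequality gives \eqref{rem}.
\end{proof}

The advantage of $g_x$ is that its weight decays:
\[
\bar w(y):=|w(y)|+|w'(y)|\lesssim\min(y^2,|y|^{-1}).
\]
Writing $g_x=-\int g_x'(y)1_{(-\infty,y]}\,dy$, we obtain
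\begin{equation}\label{parts}
\G_ng_x=-\sqrt n\int g_x'(y)(F_n-F)(y)\,dy,\qquad \B_\mu g_x=-\int g_x'(y)B(F_\mu(y))\,dy .
\end{equation}
For $x\in I$ we have $|g_x'(y)|\lesssim\bar w(y)(|K|+|K'|)(x-y)$. For $q\ge2$, the $L^{q/(q-1)}$-norm of $|K|+|K'|$ is $O(h^{-2-1/q})$ by scaling. H\"older's inequality thus gives, for every bounded measurable $v$,
\begin{equation}\label{holder}
\sup_{x\in I}\Bigl|\int g_x'(y)v(y)\,dy\Bigr|\lesssim h^{-2-1/q}\,\|\bar wv\|_{L^q(\R)} .
\end{equation}

\begin{lem}\label{var}
Uniformly on $I$ we have $\kappa\lesssim s(x)\lesssim\kappa$.
\end{lem}

\begin{proof}
Differentiate \eqref{Psi} six times, insert $\psi^{(6)}(ut)=-\int e^{\ii utz}z^6\nu(z)\,dz$ and substitute $y=tz$. This gives $\Psi^{(6)}=-\varphi_\lambda$, where
\begin{equation}\label{lambda}
\lambda(y)=\frac1b\int_{\{z:\,z/y>1\}}(y/z)^{\beta+5}|z|^5\nu(z)\,dz
\end{equation}
is $y^6$ times the L\'evy density of $X$. The function $\lambda$ is bounded, continuous off the origin, and positive on $I$ by (v).

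For $|u|\le2/h$ we have $|\Psi'|\lesssim1/h$ and $|\Psi^{(j)}|\lesssim1$, $2\le j\le6$. The ratio $\Phi_P^{(6)}/\Phi_P$ is $\Delta\Psi^{(6)}$ plus products of at least two factors $\Delta\Psi^{(j)}$ whose orders add up to six. A product of two factors contains $\Psi'$ at most once, and longer products are $O(\Delta^3/h^3)$. Hence
\[
-\Phi_P^{(6)}=\Delta\varphi_\lambda\Phi_P+O(\Delta^2/h),\qquad |u|\le2/h .
\]
The left side is the Fourier transform of $y^6P(dy)$. The transform of $K^2$ is supported in $[-2/h,2/h]$ and bounded by $\|K\|_2^2$. Fourier inversion yields
\[
\E\bigl[Y_1^6K^2(x-Y_1)\bigr]=\Delta\|K\|_2^2\Bigl[\Bigl(\lambda*\frac{K^2}{\|K\|_2^2}*P\Bigr)(x)+O(\Delta/h^2)\Bigr].
\]
The probability measures $(K^2/\|K\|_2^2)*P$ converge weakly to the point mass at $0$, so the bracket tends to $\lambda(x)$ uniformly on $I$. Moreover $\Delta\|K\|_2^2=b^2\|W'\|_2^2\kappa^2$ and $|\E[Y_1^3K(x-Y_1)]|\lesssim\Delta h^{-2}=o(\kappa)$. By \eqref{rem}, $f_x(Y_1)$ differs from $Y_1^3K(x-Y_1)$ by $o(\kappa)$ in $L^2$. Thus $s^2/\kappa^2\to b^2\|W'\|_2^2\lambda$ uniformly on $I$.
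\end{proof}

\begin{lem}\label{coup}
For $n\ge2$ there are independent uniform variables $U_1,\dots,U_n$ on $(0,1)$ and a Brownian bridge $B$ such that $\mathbb U_n(t)=n^{-1/2}\sum_j(1_{\{U_j\le t\}}-t)$ satisfies
\[
\sup_{0\le t\le1}\E\bigl(\mathbb U_n(t)-B(t)\bigr)^2\lesssim\frac{\log n}{n}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: one binomial variable.} We claim that a sum $S$ of $k$ independent symmetric signs can be realised as $S=S_k(\xi)$, with $S_k$ a deterministic function and $\xi$ standard normal, so that
\begin{equation}\label{bin}
\|S_k(\xi)-\sqrt k\,\xi\|_2\le2 .
\end{equation}
The case $k=0$ is trivial. For $k\ge1$, following \cite[Example~3]{Ch}, take $U$ uniform on $(-1,1)$ and independent of $S$. The sum $V=S+U$ determines $S$ and $U$, so we may define
\[
\theta(V)=k-SU+(1-U^2)/2\ \ge0 .
\]
Let $\chi$ be the piecewise constant density of $V$ on $(-k-1,k+1)$. Because $(k-j)\Pp\{S=j\}=(k+j+2)\Pp\{S=j+2\}$, the product $\theta\chi$ extends continuously across the break points. It vanishes linearly at the endpoints and satisfies $(\theta\chi)'(v)=-v\chi(v)$.

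Let $\zeta$ be the increasing map for which $\xi=\zeta(V)$ is standard normal. Then $S$ is a function of $\xi$. With $\phi$ the normal density, $\phi(\zeta)\zeta'=\chi$, and so $(\phi\circ\zeta)'=-\zeta\chi$. Integrating $\E[V\xi]=\int v\zeta\chi\,dv$ by parts in these two ways gives
\[
\E[V\xi]=\int\theta\zeta'\chi\,dv=\int\frac{\chi}{\zeta'}\,dv .
\]
There are no boundary terms, since at the endpoints $\phi(\zeta)\to0$ and $\zeta$ grows at most logarithmically. Averaging the two expressions gives $\E[V\xi]\ge\E\sqrt{\theta(V)}$. As $\E V^2=k+\frac13=\E\theta(V)$,
\[
\E(V-\sqrt k\,\xi)^2\le\E\bigl(\sqrt{\theta(V)}-\sqrt k\bigr)^2\le\frac{\E(\theta(V)-k)^2}{k}=\frac13+\frac2{15k}\le1 .
\]
Together with $|V-S|\le1$ this proves \eqref{bin}.

\emph{Step 2: dyadic splitting.} Attach independent standard normal variables $\xi_J$ to the dyadic intervals $J\subseteq(0,1]$. Put $N_{(0,1]}=n$. Recursively, set $D_J=S_{N_J}(\xi_J)$ and give the left and right halves of $J$ the counts $(N_J+D_J)/2$ and $(N_J-D_J)/2$. The $N_J$ have the joint law of the cell counts of $n$ independent uniform points, so we may take them to be such counts. With the tent functions $\Lambda_J(t)=\operatorname{dist}(t,\R\setminus J)/|J|$, we have for each $t$, almost surely,
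\[
\sqrt n\,\mathbb U_n(t)=\sum_JD_J\Lambda_J(t).
\]
Indeed, the partial sums over generations are the dyadic linear interpolants of the left side. Define $B(t)=\sum_J\sqrt{|J|}\,\xi_J\Lambda_J(t)$, which is L\'evy's construction of the bridge.

The error $e_J=D_J-\sqrt{n|J|}\,\xi_J$ has mean zero given the earlier generations. Errors from different generations are therefore orthogonal. By \eqref{bin} and $\mathsf{Var}\,N_J\le n|J|$,
\[
\|e_J\|_2\le2+\bigl\|\sqrt{N_J}-\sqrt{n|J|}\bigr\|_2\le3 .
\]
Also $\E e_J^2\le4n|J|$, since $\E D_J^2=\E N_J=n|J|$. For fixed $t$, at most one tent in each generation is nonzero. Hence
\[
n\,\E\bigl(\mathbb U_n(t)-B(t)\bigr)^2\le\sum_{l\ge0}\min(9,4n2^{-l})\lesssim\log n.\qedhere
\]
\end{proof}

Given a Brownian bridge $B$, put $G(x)=\B_Pf_x$ and $T_n^G=G/s$. This process has the covariance required in Theorem~\ref{thm1}. Let $H_n$ be the distribution function of $\|T_n^G\|_I$.

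\begin{lem}\label{gauss}
The process $T_n^G$ has continuous paths, and so is tight in $\ell^\infty(I)$. Moreover $\E\|T_n^G\|_I\lesssim\sqrt\ell$ and $H_n$ is continuous. There are numbers $\varepsilon_n\to0$ such that every random variable $V$ defined jointly with $B$ satisfies
\begin{equation}\label{anti}
\sup_z|\Pp\{V\le z\}-H_n(z)|\le\Pp\bigl\{\bigl|V-\|T_n^G\|_I\bigr|>h^{1/9}\bigr\}+\varepsilon_n .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{Qbound}, $f_x=\int_{-1/h}^{1/h}e^{-\ii ux}R(u,\cdot)\,du$ with $\|R(u,\cdot)\|_{L^2(P)}\lesssim\sqrt\Delta/h$. Hence $s$ is continuous, $G$ is smooth, and $\E\|G'\|_{\R}\lesssim\sqrt\Delta\,h^{-3}=\kappa h^{-3/2}$. Take an $h^{3/2}$-net of $I$ with $O(h^{-3/2})$ points. The expected maximum of the absolute values of $N$ standard normal variables is at most $\sqrt{2\log(2N)}$. With Lemma~\ref{var} this gives $\E\|G\|_I\lesssim\kappa\sqrt\ell+\kappa$, and so $\E\|T_n^G\|_I\lesssim\sqrt\ell$.

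Let $\xi_1,\dots,\xi_N$ be distinct, jointly Gaussian standard normal variables with correlations $c_{ij}$. Conditioning on each $\xi_i$ in turn shows that their maximum has density $\phi\,\Gamma$, where
\[
\Gamma(z)=\sum_i\Pp\{\xi_j-c_{ij}\xi_i\le(1-c_{ij})z\ \text{for all }j\}.
\]
Since $\Gamma$ is nondecreasing, $\Gamma(z)\int_z^\infty\phi\le1$. By Mills' inequality the density is at most $\phi(z)/\int_z^\infty\phi\le1+|z|$. Apply this to the variables $\pm T_n^G(x)$, with repetitions removed, over finite sets increasing to a dense subset of $I$. In the limit, $\Pp\{\|T_n^G\|_I\in J\}\le\int_J(1+|z|)\,dz$ for every open interval $J$. Thus $H_n$ is continuous. Treating $z\le\ell$ and $z>\ell$ separately, we get
\[
\varepsilon_n:=\sup_z\bigl[H_n(z+h^{1/9})-H_n(z)\bigr]\le h^{1/9}(2+\ell)+\ell^{-1}\E\|T_n^G\|_I\to0 .
\]
Inequality \eqref{anti} follows from the definition of $\varepsilon_n$.
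\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}
After extending the probability space we may assume that $Y_j=F^{-1}(U_j)$, with $U_j$ and $B$ as in Lemma~\ref{coup}. Then $\sqrt n(F_n-F)=\mathbb U_n\circ F$, and \eqref{parts} gives
\[
\G_nf_x-G(x)=(\G_n-\B_P)(f_x-g_x)-\int g_x'(y)\,(\mathbb U_n-B)(F(y))\,dy .
\]
Apply \eqref{rem} to the first term. For the second, use \eqref{holder} with $q=2$, Lemma~\ref{coup} and $\bar w\in L^2$. The result is
\[
\E\sup_{x\in I}|\G_nf_x-G(x)|^2\lesssim h\kappa^2+\frac{\log n}{nh^5}=h\kappa^2\Bigl(1+\frac{\log n}{n\Delta h^3}\Bigr).
\]
By (iii) and Lemma~\ref{var}, this proves \eqref{strong}.

We now linearise the estimator. Let $\D=\Phi_{P_n}-\Phi_P$. On $\{P_n\in\M\}$ the mixtures $\mu_t=P+t(P_n-P)$, $0\le t\le1$, lie in $\M$, and
\[
\Delta\,\A(\widehat\Psi-\Psi)=\A\int_0^1\frac{\D}{\Phi_{\mu_t}}\,dt=\sum_{m=0}^3\D^{(m)}\int_0^1Q_m^{\mu_t}\,dt .
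\]
Insert this in \eqref{est}, and use $\A\Psi+\sigma^2=-\varphi_\rho$ together with
\[
\G_nf_x=-\frac{\sqrt n}{2\pi}\int e^{-\ii ux}\sum_{m=0}^3Q_m^P(u)\D^{(m)}(u)\,\varphi_W(uh)\,du .
\]
Since \eqref{Qbound} holds for both $\mu_t$ and $P$, the difference $Q_m^{\mu_t}-Q_m^P$ is $O(\sqrt\Delta)$ for $m=0$ and $O(1)$ for $m=1,2,3$. Consequently
\begin{multline}\label{lin}
\sup_{x\in I}\Bigl|\sqrt n\Delta\bigl(\widehat\rho_n-\rho*W_h+(\widehat\sigma^2-\sigma^2)W_h\bigr)(x)-\G_nf_x\Bigr|\\
\lesssim\sqrt n\int_{-1/h}^{1/h}\Bigl(\sqrt\Delta\,|\D|+\sum_{m=1}^3|\D^{(m)}|\Bigr)du=O_{\Pp}(\sqrt\Delta/h)=O_{\Pp}(\kappa h^{1/2}),
\end{multline}
where we used $n\E|\D^{(m)}(u)|^2\le\E Y_1^{2m}$.

Taylor's formula, (ii) and the vanishing moments of $W$ give $\|\rho*W_h-\rho\|_{\R}\lesssim h^r$. By (iii) and (iv), both $\sqrt n\Delta h^r$ and $\sqrt n\Delta|\widehat\sigma^2-\sigma^2|\|W_h\|_I$ are $o_{\Pp}(\kappa h^{1/2}\ell)$. Dividing \eqref{lin} by $s$ and using \eqref{strong}, we obtain
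\begin{equation}\label{total}
\bigl\|\sqrt n\Delta(\widehat\rho_n-\rho)/s-T_n^G\bigr\|_I=o_{\Pp}(h^{1/2}\ell).
\end{equation}
Now \eqref{anti} gives \eqref{kolm}.\qed

\subsection{Proof of Theorem~\ref{thm2}}
\emph{Step 1: the bootstrap law.} In this step let $B$ be independent of the data, and let $\E^*$ denote expectation given the data. Put $\widehat G(x)=\B_{P_n}\widehat f_x$, using the same bridge as in $G$. Given the data, $\widehat G/\widehat s_n$ and $\widehat T_n^{MB}$ are centred Gaussian with the same covariance, so they have the same law. By \eqref{parts},
\[
\widehat G(x)-G(x)=\B_{P_n}(\widehat f_x-g_x)-\B_P(f_x-g_x)-\int g_x'(y)\bigl[B(F_n(y))-B(F(y))\bigr]dy .
\]
We have $\E(B(t)-B(t'))^8\le105(t-t')^4$. On $\{P_n\in\M\}$, therefore, \eqref{rem} and \eqref{holder} with $q=8$ give
\[
\delta_n:=\kappa^{-1}\bigl(\E^*\|\widehat G-G\|_I^2\bigr)^{1/2}\lesssim h^{1/2}+\kappa^{-1}h^{-17/8}\Bigl(\int\bar w^8(F_n-F)^4\,dy\Bigr)^{1/8}.
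\]
Let $v(y)=F(y)(1-F(y))$, so that $v(y)\le\Pp\{|Y_1|\ge|y|\}\lesssim\Delta/y^2$. The binomial fourth moment satisfies
\[
\E(F_n(y)-F(y))^4\le\frac{3v(y)^2}{n^2}+\frac{v(y)}{n^3}\lesssim\Bigl(\frac\Delta n\Bigr)^2(y^{-4}+y^{-2}).
\]
Since $\bar w^8(y^{-4}+y^{-2})$ is integrable, it follows that
\[
\delta_n=O_{\Pp}\bigl(h^{1/2}+h^{1/8}(n\Delta h^3)^{-1/4}\bigr)=O_{\Pp}(h^{1/8}).
\]

The numbers $\widehat s_n(x)$ and $s(x)$ are the conditional $L^2$-norms of $\widehat G(x)$ and $G(x)$. The triangle inequality gives $\|\widehat s_n-s\|_I\le\kappa\delta_n$, and by Lemma~\ref{var},
\begin{equation}\label{shat}
\|s/\widehat s_n-1\|_I=O_{\Pp}(h^{1/8}).
\end{equation}
From $\widehat G/\widehat s_n-T_n^G=(\widehat G-G)/\widehat s_n+(s/\widehat s_n-1)T_n^G$ we now get
\[
\E^*\|\widehat G/\widehat s_n-T_n^G\|_I=O_{\Pp}(h^{1/8}\sqrt\ell)=o_{\Pp}(h^{1/9}).
\]
Markov's inequality and \eqref{anti}, both applied given the data, yield
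\begin{equation}\label{boot}
\sup_z\bigl|\Pp\{\|\widehat T_n^{MB}\|_I\le z\mid Y_1,\dots,Y_n\}-H_n(z)\bigr|=o_{\Pp}(1).
\end{equation}

\emph{Step 2: coverage and width.} Let $V_n=\|\sqrt n\Delta(\widehat\rho_n-\rho)/\widehat s_n\|_I$. The band covers $\rho$ on $I$ exactly when $V_n\le\widehat c_n$. In the coupling of Theorem~\ref{thm1}, \eqref{total} and \eqref{shat} give $V_n=\|T_n^G\|_I+O_{\Pp}(h^{1/8}\sqrt\ell)$. By \eqref{anti}, $\sup_z|\Pp\{V_n\le z\}-H_n(z)|\to0$.

Fix $0<\varepsilon<\min(\tau,1-\tau)$. As $H_n$ is continuous, there are $c_n^\pm$ with $H_n(c_n^\pm)=1-\tau\pm\varepsilon$. By \eqref{boot}, $c_n^-\le\widehat c_n\le c_n^+$ with probability tending to one. Hence
\[
1-\tau-\varepsilon-o(1)\le\Pp\{V_n\le\widehat c_n\}\le1-\tau+\varepsilon+o(1).
\]
Letting $\varepsilon\downarrow0$ proves the coverage statement. Finally, Markov's inequality gives $c_n^+\le\E\|T_n^G\|_I/(\tau-\varepsilon)\lesssim\sqrt\ell$, while $\|\widehat s_n\|_I=O_{\Pp}(\kappa)$. The maximal width is therefore
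\[
\frac{2\,\widehat c_n\|\widehat s_n\|_I}{\sqrt n\Delta}=O_{\Pp}\bigl((n\Delta h^3)^{-1/2}\sqrt\ell\bigr),
\]
and $\ell\le\log n$.\qed

\end{document}
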